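# Myersonian Regression: Exponent Four Without an Offset, Exponent Two With One

Claude

*Autonomous unpublished manuscript*

## Abstract

Myersonian regression asks for the linear pricing policy of norm at most one that earns the most revenue on $m$ pairs of features and values in dimension $n$. Liu, Paes Leme and Schneider approximate the optimum to within $\epsilon m$ in randomized time $n^{\mathrm{poly}(1/\epsilon)}$, or in time $2^{\mathrm{poly}(1/\epsilon)}$ if the norm constraint may be violated. Their lower bound has exponent $\epsilon^{-1/6}$.

We determine the power of $1/\epsilon$ in the exponent. We give a deterministic algorithm that respects the norm constraint and runs in time $2^{O(\epsilon^{-4})}$, up to polynomial factors. For policies with an offset term it runs in time $2^{O(\epsilon^{-2})}$. This improves the randomized bound $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ that follows from work of Huh and Kandasamy, and we show that no list of candidates built from the features alone can match it. Under the Weak Exponential Time Hypothesis, the powers 4 and 2 are both optimal, even if the output may have any norm. They are the endpoints of a tight tradeoff governed by the distance from the origin to the convex hull of the features.

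## 1 Introduction

A seller who offers price $p$ to a buyer with value $v$ collects

$$\mathrm{REV}(p;v)=\max(p,0)\cdot\mathbf 1\{p\le v\}.$$

A price that is slightly too low costs little, but a price that is slightly too high costs the whole sale. A seller who knows the best prices only approximately must therefore discount them. When prices are computed from product features, the available discounts depend on the class of policies. An affine policy can lower every price by the same amount. A linear policy can in general only rescale its prices, which gives almost no protection to cheap products. This paper shows that the difference determines the time needed to optimize revenue.

**Myersonian regression** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. The input is a rational dataset $\{(x^t,v^t)\}_{t=1..m}$ with $x^t\in\mathbb B$ and $v^t\in[0,1]$. The problem, as defined by Liu, Paes Leme and Schneider [2020], is

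$$R^*=\max_{w\in\mathbb B}\ \sum_{t=1}^m \mathrm{REV}(\langle w,x^t\rangle;v^t).\tag{MR}$$

We also consider the version with an offset:

$$R^*_{\rm aff}=\max_{w\in\mathbb B,\ b\in\mathbb R}\ \sum_{t=1}^m \mathrm{REV}(\langle w,x^t\rangle+b;v^t).\tag{AMR}$$

Define the *clearance* of the dataset as

$$\kappa=\max_{u\in\mathbb B}\min_t\,\langle u,x^t\rangle\in[0,1].$$

This is the distance from the origin to the convex hull of the features. It may be zero. If the data has a constant feature, say $x_1^t=1/2$ for all $t$, then $\kappa\ge1/2$.

Running times are expressed through

$$H(n,\sigma)=n\log_2\Big(1+\frac1{n\sigma^2}\Big)\le\frac2{\sigma^2},$$

and "poly" alone means a fixed polynomial in the bit length of the input. For $c\ge1$ we have $H(n,\sigma/c)\le c^2H(n,\sigma)$.

**Our Results** The main result (Theorem 2.3) is a deterministic algorithm that, for any $0<\epsilon\le\delta\le1$, finds $w\in\mathbb B$ with revenue at least $(1-\delta)R^*-\epsilon m$ in time

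$$2^{O(H(n,\sigma))}\,\mathrm{poly}\ \le\ 2^{O(1/\sigma^2)}\,\mathrm{poly},\qquad\text{where }\sigma=\epsilon(\delta+\kappa).$$

The choice $\delta=\epsilon$ gives an additive approximation. A second version (Theorem 2.4) solves (AMR) to within $\epsilon m$ in time $2^{O(H(n,\epsilon))}\,\mathrm{poly}$.

Under Weak ETH, the exponent $\sigma^{-2}$ cannot be replaced by $\sigma^{-2+\beta}$ for any $\beta>0$ (Theorem 3.3). This holds throughout the tradeoff between $\epsilon$, $\delta$ and $\kappa$, for $\delta$ below a fixed constant. The table compares the bounds for additive error $\epsilon m$, with polynomial factors omitted.

| Problem | Earlier algorithm (randomized) | Our algorithm (deterministic) | Excluded under Weak ETH |
|---|---|---|---|
| (MR), output in $\mathbb B$ | $n^{\mathrm{poly}(1/\epsilon)}$ [Liu et al.] | $2^{O(\epsilon^{-4})}$ | $2^{O(\epsilon^{-4+\beta})}$ |
| (MR), output of any norm | $2^{\mathrm{poly}(1/\epsilon)}$ [Liu et al.] | $2^{O(\epsilon^{-4})}$ | $2^{O(\epsilon^{-4+\beta})}$ |
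| (AMR) | $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ [Huh and Kandasamy] | $2^{O(\epsilon^{-2})}$ | $2^{O(\epsilon^{-2+\beta})}$ |

Thus dropping the norm constraint on the output leaves the power of $1/\epsilon$ unchanged, while one extra parameter halves it.

We also prove unconditional lower bounds for algorithms that fix their candidates before seeing the values (Proposition 3.4). For (AMR) such algorithms need $2^{\Omega(\epsilon^{-2}\log(1/\epsilon))}$ candidates. Our algorithm gets below this bound by letting the failed sales of the current policy choose the directions in which to search.

**Related work** Medina and Mohri [2014] introduced contextual batch learning of prices, together with a Lipschitz surrogate for revenue. Liu et al. [2020] gave the approximation schemes above, proved NP-hardness, and derived a $2^{\Omega(\epsilon^{-1/6})}$ lower bound from ETH. Huchette et al. [2020] also studied the hardness of exact optimization.

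Huh and Kandasamy [2025] study the online version of (AMR). Over $T$ rounds they obtain regret $O(\epsilon^{-1}\sqrt{T\log(T/\epsilon)}+\epsilon T)$ in time $(T/\epsilon)^{O(\epsilon^{-2})}$. Their online-to-batch conversion with $T=\mathrm{poly}(1/\epsilon)$ gives the entry in the table. They also exclude time polynomial in $1/\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two comments help place the power 4. First, a randomized $2^{O(\epsilon^{-4})}$ algorithm for (MR) can be assembled from known tools: subsample using the Medina–Mohri surrogate, then solve the sample exhaustively. Goel et al. [2021] obtain a $2^{O(\epsilon^{-2})}$ bound of this type for training a ReLU. So at $\kappa=0$ our contributions are determinism, the dependence on $n$, and above all the matching lower bound.

Second, Lemma 2.2 of Liu et al. projects to dimension $O(\epsilon^{-2}\log(1/\epsilon))$, which may suggest that their first scheme has exponent $\tilde O(\epsilon^{-2})$. That lemma needs inner products accurate to $O(\epsilon^2)$, for which the Johnson–Lindenstrauss lemma gives dimension $O(\epsilon^{-4}\log(1/\epsilon))$. The correction does not affect a bound stated as $2^{\mathrm{poly}(1/\epsilon)}$. Proposition 3.4(a) shows that the smaller dimension cannot work.

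Several of our tools have precedents.

- Guessing updates that approach an unknown optimum is the perceptron argument used by Zhang [2002], Diakonikolas, Kane and Manurangsi [2019], and Huh and Kandasamy [2025].
- Enumerating a top eigenspace is familiar from Arora, Barak and Steurer [2010].
- Discounting to absorb small errors is standard in pricing.
- Our reduction scales a Boolean assignment into the unit ball as Liu et al. do. It splits equations into pairs of inequalities, as in work on maximum feasible subsystems [Amaldi and Kann, 1995].

The new ingredients are the quadratic certificate of Lemma 2.1, the amortized search of Lemma 2.2, and the two price scales in Lemma 3.2.

## 2 Approximation Algorithms

The algorithms rest on two lemmas. The first attaches to every price vector $p$ a weighted Euclidean norm. Any price vector close to $p$ in this norm earns little more than a suitable discount of $p$.

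Fix $0<\epsilon\le\delta\le1/2$, a number $\kappa\in[0,1]$ and a vector $a\in[\kappa,1]^m$, and put $\sigma=\epsilon(\delta+\kappa)$. For $p\in\mathbb R^m$ and $s\ge0$, define the average revenue and the discounted prices by

$$F(p)=\frac1m\sum_t\mathrm{REV}(p_t;v^t),\qquad p^{(s)}=\frac{p-s\epsilon a}{1+s\delta}.$$

Let $U=\{t:p_t>v^t\ge\epsilon\}$ be the failed sales of non-negligible value. A point $t\in U$ starts to sell at discount

$$s_t=\frac{p_t-v^t}{\delta v^t+\epsilon a_t}.$$

Call $0$ and the numbers $s_t$ the *breakpoints* of $p$. Let $G(p)$ be the maximum of $F(p^{(s)})$ over the breakpoints. Finally, set

$$U_1=\{t\in U:s_t>1\},\qquad Z=\frac1m\sum_{t\in U_1}\frac{v^t}{s_t^2},\qquad \pi_t(p)=\begin{cases}v^t/(mZs_t^2)&t\in U_1,\\0&t\notin U_1.\end{cases}$$

The weights $\pi_t(p)$ sum to at most one.

**Lemma 2.1.** *If $p,q\in\mathbb R^m$ satisfy $\sum_t\big(\pi_t(p)+\frac1m\big)(q_t-p_t)^2\le\sigma^2$, then*

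$$F(q)\le(1+2\delta)\,G(p)+5\epsilon.$$

*Proof. Step 1: what one discount recovers.* Let $V(s)=\frac1m\sum_{t\in U:\,s_t\le s}v^t$. Point $t$ sells under $p^{(s)}$ exactly when $p_t-v^t\le s(\delta v^t+\epsilon a_t)$. This holds if $p_t\le v^t$, and also if $t\in U$ and $s_t\le s$. For each such point,

$$(1+s\delta)\,\mathrm{REV}(p_t^{(s)};v^t)=\max(p_t-s\epsilon a_t,0)\ge\max(p_t,0)-s\epsilon.$$

Summing, and using $p_t>v^t$ on $U$, gives $(1+s\delta)F(p^{(s)})\ge F(p)+V(s)-s\epsilon$. Given any $s\ge0$, apply this at the largest breakpoint not exceeding $s$, where $V$ has the same value. We get

$$F(p)+V(s)\le(1+s\delta)\,G(p)+s\epsilon\qquad\text{for all }s\ge0.\tag{1}$$

*Step 2: averaging over discounts.* Integrate (1) against the probability density $2s^{-3}$ on $[1,\infty)$. This density has mean 2, and it gives the event $s\ge s_t$ probability $\min(1,s_t^{-2})$. Hence

$$F(p)+V(1)+Z\le(1+2\delta)\,G(p)+2\epsilon.\tag{2}$$

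*Step 3: the revenue of $q$.* We bound $\mathrm{REV}(q_t;v^t)$ in four cases.

- If $p_t\le v^t$, it is at most $\mathrm{REV}(p_t;v^t)+|q_t-p_t|$.
- If $p_t>v^t$ and $t\notin U$, it is at most $v^t<\epsilon$.
- If $t\in U\setminus U_1$, it is at most $v^t$.
- If $t\in U_1$, it vanishes unless $p_t-q_t\ge p_t-v^t\ge s_t\sigma$. So it is at most $v^t(q_t-p_t)^2/(s_t\sigma)^2$.

Therefore

$$F(q)\le F(p)+\frac1m\sum_t|q_t-p_t|+\epsilon+V(1)+\frac Z{\sigma^2}\sum_t\pi_t(p)(q_t-p_t)^2.$$

The last term is at most $Z$ by hypothesis. The second is at most $\sigma\le2\epsilon$ by Cauchy–Schwarz. Now apply (2). $\square$

The norm in Lemma 2.1 depends on $p$, so a net for one fixed norm does not suffice. The second lemma finds a policy that is close to the optimum in that policy's own norm.

**Lemma 2.2.** *Let $\sigma\in(0,1]$ be rational. Suppose that from each rational $w\in\mathbb B$ we can compute, in polynomial time, a rational positive semidefinite matrix $M(w)$ of trace at most 2. Then in deterministic time $2^{O(H(n,\sigma))}\,\mathrm{poly}$ and polynomial space we can enumerate points of $\mathbb B$ with the following property. For every $w^*\in\mathbb B$, some enumerated $w$ satisfies*

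$$(w^*-w)^\top M(w)\,(w^*-w)\le\sigma^2.\tag{3}$$

*Proof. Step 1: the search forest.* Put $h=\sigma/2$. A node is a pair $(w,B)$ with $w\in\mathbb B$ and an integer budget $B\ge0$. If $nh^2\ge1$, the only root is $(0,\lceil2/h^2\rceil)$. Otherwise the roots are the pairs $(w,2n)$ with $w\in h\mathbb Z^n\cap\mathbb B$.

At a node $(w,B)$, compute a rational orthonormal basis $e_1,\dots,e_n$ such that

$$M(w)=\sum_i\lambda_ie_ie_i^\top+E,\qquad\lambda_i=e_i^\top M(w)e_i,\qquad\|E\|_{\rm op}\le\sigma^2/8.\tag{4}$$

This takes polynomial time (see Appendix A). Order the basis so that $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}:=0$.

For each $1\le k\le\min(n,B)$ and each $z\in\mathbb Z^k$ with $\|z\|_1\le3k/2$, create a child $(w',B-k)$. To obtain $w'$, project $w+h\sum_{i\le k}z_ie_i$ onto $\mathbb B$, then round toward zero to $O(\log(2n/\sigma))$ bits per coordinate. We use enough bits that the rounding moves the point by at most $h^2/16$. The algorithm enumerates all nodes depth first.

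*Step 2: some node satisfies (3).* Call a node *valid* if $\|w^*-w\|^2\le Bh^2/2$. Some root is valid. In the first case this is immediate, and in the second we round $w^*$ toward zero to the grid. Budgets strictly decrease, so it suffices to show that a valid node violating (3) has a valid child.

Let $\Delta=w^*-w$, and let $P_k$ be the projection onto the span of $e_1,\dots,e_k$. Suppose that $\|P_k\Delta\|^2<kh^2$ for every $k$. Since $\|\Delta\|\le2$, summation by parts gives

$$\Delta^\top M(w)\Delta\le\sum_{k=1}^n(\lambda_k-\lambda_{k+1})\|P_k\Delta\|^2+\frac{\sigma^2}2\le h^2\sum_i\lambda_i+\frac{\sigma^2}2\le\sigma^2.$$

So if (3) fails, some $k$ has $r:=\|P_k\Delta\|\ge h\sqrt k$. Validity implies $k\le B$.

Shrink $P_k\Delta$ to length $h\sqrt k$, and round its $k$ coordinates to the nearest multiples of $h$. This gives $d=h\sum_{i\le k}z_ie_i$, with rounding error at most $h\sqrt k/2$. Thus $\|z\|_1\le\sqrt k\,\|z\|_2\le3k/2$, and $\|P_k\Delta-d\|\le r-h\sqrt k/2$. It follows that

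$$\|\Delta-d\|^2\le\|\Delta\|^2-r^2+\big(r-h\sqrt k/2\big)^2\le\|\Delta\|^2-\tfrac34kh^2.$$

Projection onto $\mathbb B$ does not increase the distance to $w^*$. Distances in $\mathbb B$ are at most 2, so the final rounding adds at most $h^2/4$ to the squared distance. Hence $\|w^*-w'\|^2\le(B-k)h^2/2$, and this child is valid.

*Step 3: counting nodes.* For $L>0$,

$$\big|\{z\in\mathbb Z^k:\|z\|_1\le Lk\}\big|\le e^k\sum_{z\in\mathbb Z^k}e^{-\|z\|_1/L}\le\big(e(1+2L)\big)^k.\tag{5}$$

With $L=3/2$, a node has at most $11^k$ children that spend $k$ units of budget. By induction, a tree with budget $B$ has at most $1+\sum_{k=1}^B11^k22^{B-k}\le22^B$ nodes.

If $nh^2\ge1$, there are $2^{O(1/h^2)}$ nodes. Here $1/h^2\le H(n,h)$, because $\log_2(1+y)\ge y$ on $[0,1]$. Otherwise, apply (5) with $L=1/(h\sqrt n)>1$ to count the roots. There are then at most $(3eL)^n22^{2n}=(1+L^2)^{O(n)}$ nodes.

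In both cases the count is $2^{O(H(n,h))}=2^{O(H(n,\sigma))}$. The depth is at most $2n$, so the space is polynomial. $\square$

**PTAS – Version 1 (linear policies)** The algorithm has three stages.

1. By convex programming, find a rational $u\in\mathbb B$ with $\kappa':=\min_t\langle u,x^t\rangle\ge\kappa-\delta/2$, where $\kappa$ is the clearance. If $\kappa'<0$, take $u=0$ and $\kappa'=0$ instead. Set $a_t=\langle u,x^t\rangle$.
2. Write $p(w)=(\langle w,x^t\rangle)_t$. Run the enumeration of Lemma 2.2 with accuracy $\sigma'=\epsilon(\delta+\kappa')$ and
$$M(w)=\sum_t\Big(\pi_t(p(w))+\frac1m\Big)x^t(x^t)^\top.\tag{6}$$
3. For each enumerated $w$ and each breakpoint $s$ of $p(w)$, evaluate the policy $(w-s\epsilon u)/(1+s\delta)$. Return the best one.

**Theorem 2.3.** *There is a deterministic algorithm that, given a dataset of clearance $\kappa$ and rationals $0<\epsilon\le\delta\le1$, outputs $w$ with $\|w\|_2\le1$ and*

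$$\sum_t\mathrm{REV}(\langle w,x^t\rangle;v^t)\ge(1-\delta)R^*-\epsilon m.$$

*It uses polynomial space and time $2^{O(H(n,\sigma))}\,\mathrm{poly}$, where $\sigma=\epsilon(\delta+\kappa)$. In particular, additive error $\epsilon m$ is achievable in time $2^{O(\epsilon^{-2}(\epsilon+\kappa)^{-2})}\,\mathrm{poly}$.*

*Proof.* We analyze the three stages for $\delta\le1/2$ and rescale at the end.

*Step 1: feasibility and time.* Each evaluated policy has norm at most $(1+s\epsilon)/(1+s\delta)\le1$. The matrix (6) is rational, positive semidefinite and of trace at most 2. Also $\sigma'\ge\sigma/2$. So Lemma 2.2 gives the bounds on time and space.

*Step 2: revenue.* Let $w^*$ be optimal, and let $w$ be an enumerated point satisfying (3) with accuracy $\sigma'$. By (6), this is the hypothesis of Lemma 2.1 for $p=p(w)$ and $q=p(w^*)$, with $\kappa'$ in place of $\kappa$. The policy evaluated at breakpoint $s$ has price vector $p^{(s)}$. The output therefore earns at least

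$$mG(p)\ge\frac{R^*-5\epsilon m}{1+2\delta}\ge(1-2\delta)R^*-5\epsilon m.$$

Running the algorithm with $\epsilon/5$ and $\delta/5$ proves the first claim. For the last claim, set both parameters to $\epsilon/2$ and use $R^*\le m$. $\square$

**PTAS – Version 2 (affine policies)** An offset lets us discount along $a=(1,\dots,1)$, whatever the features are. We use Lemma 2.1 with this $a$, with $\kappa=1$ and with $\delta=\epsilon$.

For each $b\in\epsilon\mathbb Z\cap[-2,2]$, put $p(w)=(\langle w,x^t\rangle+b)_t$. Run Lemma 2.2 with accuracy $\epsilon$ and the matrices (6). For each enumerated $w$ and each breakpoint $s$, evaluate the policy

$$x\mapsto\frac{\langle w,x\rangle+b-s\epsilon}{1+s\epsilon}.$$

Return the best policy seen.

**Theorem 2.4.** *There is a deterministic algorithm that outputs $(w,b)$ with $\|w\|_2\le1$ and revenue at least $R^*_{\rm aff}-\epsilon m$. It uses polynomial space and time $2^{O(H(n,\epsilon))}\,\mathrm{poly}\le2^{O(\epsilon^{-2})}\,\mathrm{poly}$.*

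*Proof.* Offsets outside $[-1,2]$ earn nothing, so some optimal $(w^*,b^*)$ has $b^*\in[-1,2]$. Round $b^*$ down to a grid point $b$. This loses no sale, so the prices $q_t=\langle w^*,x^t\rangle+b$ satisfy $mF(q)\ge R^*_{\rm aff}-\epsilon m$.

In the run for this $b$, some $w$ satisfies (3). Since $q_t-p_t(w)=\langle w^*-w,x^t\rangle$, Lemma 2.1 applies. As $G\le1$, it gives $G(p(w))\ge F(q)-7\epsilon$. All evaluated policies are feasible. Running the algorithm with $\epsilon/8$ completes the proof. $\square$

## 3 Hardness of approximation

We show that a dataset can encode about $\sigma^{-2}$ Boolean variables in a way that every near-optimal policy must respect. The two lemmas of this section are proved in Appendix A.

**Weak ETH** The Exponential Time Hypothesis has recently been refuted (see OpenAI [2026] and Mazor and Pass [2026]), so we do not use it. We assume Weak ETH: for every $\beta>0$, 3-SAT on $N$ variables has no algorithm running in time $2^{O(N^{1-\beta})}\,\mathrm{poly}$. The MIT Hardness Group et al. [2026] show that this is equivalent to the Satisfiability Hypothesis of Stearns and Hunt [1990].

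**Gap 3-SAT** We need the following consequence of the nearly linear PCP of Dinur [2007], stated as Corollary 5.1 by the MIT Hardness Group et al. [2026]. Under Weak ETH there is a constant $\gamma\in(0,1)$ such that, for every $\beta>0$, no $O(2^{M^{1-\beta}})$-time algorithm distinguishes these two cases for a 3-CNF formula with $M$ clauses:

- the formula is satisfiable;
- every assignment violates at least $\gamma M$ clauses.

We may take $\gamma$ to be rational.

**Systems of inequalities** A *small system* is a list of inequalities $\langle c_j,z\rangle\le b_j$, for $j=1,\dots,L$, in variables $z\in\mathbb R^N$. The coefficients are integers with $\|c_j\|_1\le3$ and $|b_j|\le3$. We say that $z$ *nearly satisfies* inequality $j$ if $\langle c_j,z\rangle\le b_j+1/5$.

**Lemma 3.1.** *A 3-CNF formula with $N$ variables and $M$ clauses can be converted in polynomial time into a small system of $18M$ inequalities in $N$ variables. If the formula is satisfiable, some $y\in\{0,1\}^N$ satisfies $13M$ inequalities. If every assignment violates at least $\gamma M$ clauses, every $z\in\mathbb R^N$ nearly satisfies at most $(13-\gamma)M$ inequalities.*

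The next lemma is the source of the fourth power. To see the idea, take $\delta=\epsilon$ and $\kappa=0$. Each inequality becomes a cheap product with value of order $\epsilon$, which is just enough for its sale to matter. We add expensive products that make any relative discount beyond $O(\epsilon)$ too costly. An affordable discount then moves a cheap price by only $O(\epsilon^2)$. So weights of size $\epsilon^2$ decide which cheap products sell, and the unit ball has room for about $\epsilon^{-4}$ such weights.

**Lemma 3.2.** *For every rational $g\in(0,1)$ there is an integer $C$ with the following property. Let $0<\epsilon\le\delta\le1/(4C)$ and $\kappa\in[0,1/2]$ be rational, and put $\sigma=\epsilon(\delta+\kappa)$. Take a small system of $L$ inequalities in $N\le1/(2C^4\sigma^2)$ variables. In polynomial time we can construct a number $\eta>0$ and a dataset of $O_g(L)$ points in dimension $N+1$ such that:*

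1. *The clearance is at least $\kappa$. If $\kappa=1/2$, every feature vector has first coordinate $1/2$.*
2. *Neither $\eta$ nor the features depend on the right-hand sides $b_j$.*
3. *Suppose some Boolean vector satisfies $A$ inequalities. If a policy $w=(w_0,6\eta z)$, of any norm, earns at least $(1-\delta)R^*-\epsilon m$, then $z$ nearly satisfies more than $A-gL$ inequalities.*

**Theorem 3.3.** *Assume Weak ETH. There is a constant $\delta_0>0$ such that the following holds. Let $\delta=c_1\epsilon^{a_1}$ and $\kappa=c_2\epsilon^{a_2}$, where $a_i,c_i$ are fixed nonnegative rationals such that $\epsilon\le\delta\le\delta_0$ and $\kappa\le1/2$ for all small $\epsilon$. Put $\sigma=\epsilon(\delta+\kappa)$.*

*Then for no $\beta>0$ is there an algorithm that, given $\epsilon$ and a dataset of clearance at least $\kappa$, finds a vector of any norm with revenue at least $(1-\delta)R^*-\epsilon m$ in time $2^{O(\sigma^{-2+\beta})}\,\mathrm{poly}$.*

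*In particular, additive error $\epsilon m$ is not achievable in time $2^{O(\epsilon^{-4+\beta})}\,\mathrm{poly}$ for (MR), or in time $2^{O(\epsilon^{-2+\beta})}\,\mathrm{poly}$ for (AMR).*

*Proof.* Take $C$ from Lemma 3.2 with $g=\gamma/18$, and let $\delta_0=1/(4C)$. Suppose the algorithm exists; we may assume $\beta<1$. Consider a formula with $M$ clauses and $N\le3M$ variables, where $M$ is large.

Let $D$ be a common denominator of $a_1$ and $a_2$. Set $\epsilon=j^{-D}$ for the least positive integer $j$ that makes $\sigma^{-2}\ge6C^4M$. All parameters are then rational. Consecutive values of $j$ change $\sigma$ by a bounded factor, so $\sigma^{-2}=\Theta(M)$.

Apply Lemmas 3.1 and 3.2, run the algorithm, and write its output as $(w_0,6\eta z)$. If the formula is satisfiable, $z$ nearly satisfies more than $13M-18gM=(13-\gamma)M$ inequalities. In the other case of Gap 3-SAT, no $z$ does. So we decide Gap 3-SAT in time $2^{O(M^{1-\beta/2})}$, a contradiction.

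The claim for (MR) is the case $\delta=\epsilon$ and $\kappa=0$. For (AMR), take $\delta=\epsilon$ and $\kappa=1/2$. The first feature is then constant, so every affine policy agrees on the dataset with a linear policy of some norm. Since $R^*_{\rm aff}\ge R^*$, the same argument applies. $\square$

The reduction is deterministic, so a randomized algorithm with these running times would likewise give a randomized algorithm for Gap 3-SAT.

**Candidates that ignore the values** The grid in the first scheme of Liu et al. [2020] and the sketches of Huh and Kandasamy [2025] are generated without looking at the values. For lists of candidates of this kind, we need no complexity assumption.

**Proposition 3.4.** *For all small $\epsilon$, each statement below holds for some fixed features and some distribution over values.*

*(a) Any fixed linear policy, of any norm, earns at least $R^*-\epsilon m$ with probability at most $2^{-\Omega(\epsilon^{-4})}$.*

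*(b) Any fixed affine policy with $w\in\mathbb B$ earns at least $R^*_{\rm aff}-\epsilon m$ with probability at most $2^{-\Omega(\epsilon^{-2}\log(1/\epsilon))}$.*

By a union bound, a possibly random list chosen independently of the values needs $2^{\Omega(\epsilon^{-4})}$ members in case (a) to succeed with constant probability. In case (b) it needs $2^{\Omega(\epsilon^{-2}\log(1/\epsilon))}$ members. So Theorem 2.4 cannot be obtained by a better covering of the policy class that uses only the features.

## 4 Stability, Generalization and Extensions

Proofs for this section are in Appendix A.

**Stability** Liu et al. [2020] show that the optimum is Lipschitz in the data when there is an offset. For general clearance, the relevant scale is again $\sigma$.

**Proposition 4.1.** *Let a dataset have clearance $\kappa$, and let $0<\epsilon\le\delta\le1$. Suppose a second dataset satisfies $\|\bar x^t-x^t\|+|\bar v^t-v^t|\le\epsilon(\delta+\kappa)/2$ for all $t$. Then its optimum in (MR) is at least $(1-\delta)R^*-2\epsilon m$.*

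**Generalization** For a distribution $\mathcal D$ on $\mathbb B\times[0,1]$, let $F_{\mathcal D}(w)$ be the expected revenue of $w$. The surrogate argument of Medina and Mohri [2014] turns Theorem 2.3 into a proper learning algorithm.

**Corollary 4.2.** *Suppose the support of $\mathcal D$ has clearance $\kappa$. From $O(\epsilon^{-4}+\epsilon^{-2}\log(1/\zeta))$ samples, in time $2^{O(\epsilon^{-2}(\epsilon+\kappa)^{-2})}\,\mathrm{poly}$, we can compute $w\in\mathbb B$ such that, with probability at least $1-\zeta$,*

$$F_{\mathcal D}(w)\ge\max_{w'\in\mathbb B}F_{\mathcal D}(w')-O(\epsilon).$$

**Extensions to other loss functions** A second price auction with bids $v_1\ge v_2$ and reserve $p$ earns $\max(p,v_2)\cdot\mathbf 1\{p\le v_1\}$. The proof of Lemma 2.1 applies with $v=v_1$ and with $\max(\cdot,0)$ replaced by $\max(\cdot,v_2)$. The only change is that the equality in Step 1 becomes "$\ge$". So Theorem 2.3 also holds for reserve prices.

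With an offset we can handle every lower-semi-Lipschitz reward, the class considered by Liu et al. [2020].

**Proposition 4.3.** *Let $r_1,\dots,r_m:\mathbb R\to\mathbb R$ satisfy $r_t(p-s)\ge r_t(p)-s$ for all $s\ge0$. Suppose they map rationals to rationals in polynomial time. In deterministic time $2^{O(H(n,\epsilon))}\,\mathrm{poly}$ we can find an affine policy with $w\in\mathbb B$ whose total reward is at least that of any affine policy with $w^*\in\mathbb B$ and $|b^*|\le2$, minus $3\epsilon m$.*

## 5 Conclusion

Under Weak ETH, approximating Myersonian regression to additive error $\epsilon m$ takes time $2^{\epsilon^{-4\pm o(1)}}$ for linear policies and $2^{\epsilon^{-2\pm o(1)}}$ for affine ones. One deterministic method attains both bounds and the tradeoff between them, while keeping the norm constraint.

Our lower bounds for general algorithms fix the power of $1/\epsilon$ but not lower-order factors in the exponent. Whether time $2^{o(\sigma^{-2})}$ is possible remains open.

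## References

- E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 1995.
- S. Arora, B. Barak and D. Steurer. Subexponential algorithms for Unique Games and related problems. FOCS 2010.
- I. Diakonikolas, D. M. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS 2019. arXiv:1908.11335.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
- S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS 2021. arXiv:2011.13550.
- J. Huchette, H. Lu, H. Esfandiari and V. Mirrokni. Contextual reserve price optimization in auctions via mixed-integer programming. NeurIPS 2020. arXiv:2002.08841.
- J. S. Huh and K. Kandasamy. Strategy-robust online learning in contextual pricing. arXiv:2511.19842, 2025.
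- A. Liu, R. Paes Leme and J. Schneider. Myersonian regression. NeurIPS 2020.
- N. Mazor and R. Pass. Counting from geographic information retrieval: An elementary refutation of ETH. ECCC TR26-347, 2026.
- A. Muñoz Medina and M. Mohri. Learning theory and algorithms for revenue optimization in second-price auctions with reserve. ICML 2014. arXiv:1310.5665.
- MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
- OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
- R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 1990.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Omitted Proofs

**Computing the basis in (4)**

We use Jacobi's method with rational rotations. Suppose the off-diagonal part of the current matrix has Frobenius norm greater than $\sigma^2/8$. Its largest entry, in position $(i,j)$ say, then exceeds $\sigma^2/(8n)$ in absolute value.

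Under a rotation of the $(i,j)$ plane, this entry is an $O(1)$-Lipschitz function of the angle, and it changes sign between angles $0$ and $\pi/2$. Parametrize the cosine and sine as $(1-\tau^2)/(1+\tau^2)$ and $2\tau/(1+\tau^2)$. Bisection finds $\tau\in[0,1]$ with $O(\log(2n/\sigma))$ bits that at least halves the entry in absolute value.

The rotation preserves the sum of squares of the off-diagonal entries other than $(i,j)$ and $(j,i)$. So the squared off-diagonal norm is multiplied by at most $1-1/n^2$. After $O(n^2\log(2/\sigma))$ rotations, (4) holds. The product of the rotations is exactly orthogonal and has polynomial bit length. $\square$

**Proof of Lemma 3.1**

Repeat literals so that each clause has exactly three. Represent the literal $X_i$ by $z_i$ and its negation by $1-z_i$. For each clause create four *tests*, each an affine form with a set of targets:

- for each of its three literals, the underlying variable $z_i$, with targets $\{0,1\}$;
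- the sum of its three literals, with targets $\{1,2,3\}$.

For each form $\ell$ and each of its targets $k$, include the inequalities $\ell(z)\le k$ and $-\ell(z)\le-k$. This gives $9M$ pairs, and they form a small system.

Every $z$ satisfies at least one inequality of each pair. A satisfying assignment hits a target in all $4M$ tests, so it satisfies $13M$ inequalities.

For real $z$, say that a test *passes* if $\ell(z)$ is within $1/5$ of a target. At most one target can be that close. So $z$ nearly satisfies exactly $9M$ inequalities plus one for each passed test. Round each $z_i$ to a nearest element of $\{0,1\}$. If all four tests of a clause pass, its rounded literals sum to at least $1-4/5>0$, so the rounded assignment satisfies it. If that assignment violates at least $\gamma M$ clauses, then at most $(4-\gamma)M$ tests pass. $\square$

**Proof of Lemma 3.2**

*Step 1: the dataset.* Set $K=\lceil300/g\rceil$ and $C=\lceil4(K+1)/g\rceil$, and define

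$$\nu=\max(\kappa,2C\delta),\qquad\mu=C\epsilon,\qquad\rho=\mu/\nu,\qquad\eta=g\nu\mu/10.$$

The hypotheses give

$$\nu\le\frac12,\qquad2\mu\le\rho\le\frac\epsilon{2\delta}\le\frac12,\qquad\eta\le\frac{g\mu}{20},\qquad\eta\le\frac{C^2\sigma}5.$$

The dataset has $m=(K+1)L$ points of two kinds:

- $KL$ *anchors*, each with $x=(1/2,0,\dots,0)$ and $v=\rho/2$;
- for each inequality $j$, a *constraint point* with $x=(\nu,c_j/6)$ and $v=\mu+\eta b_j$.

All features lie in $\mathbb B$. The constraint values lie in $[0,2\mu]$, so all values lie in $[0,\rho]$. Every first coordinate is at least $\nu\ge\kappa$, and claims 1 and 2 follow from the construction.

The policy $(w_0,6\eta z)$ prices each anchor at $w_0/2$. It prices constraint point $j$ at $\nu w_0+\eta\langle c_j,z\rangle$.

*Step 2: the revenue of a Boolean solution.* Let $y\in\{0,1\}^N$ satisfy $A$ inequalities. The policy $(\rho,6\eta y)$ has squared norm at most

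$$\tfrac14+36\eta^2N\le\tfrac14+\tfrac{36}{50}<1.$$

It sells each anchor at price $\rho/2$. It sells each satisfied constraint point at a price of at least $\mu-3\eta$. Hence

$$R^*\ge Y:=KL\rho/2+A(\mu-3\eta).$$

Also $\delta R^*\le\delta\rho m\le\epsilon m/2$, and $gL\mu/2\ge2\epsilon m$ by the choice of $C$. So the policy $w$ in claim 3 earns at least

$$R^*-\tfrac32\epsilon m>Y-gL\mu/2.\tag{7}$$

*Step 3: a large discount loses too much on the anchors.* Suppose $w_0<\rho-g\mu/50$. Each anchor then pays at most $\rho/2-g\mu/100$, which is a positive number. Each constraint point pays at most $2\mu$. The revenue is at most

$$KL\rho/2-3L\mu+2L\mu\le Y-L\mu,$$

which contradicts (7). Therefore $\rho-w_0\le g\mu/50$.

*Step 4: a small discount cannot hide violated inequalities.* If constraint point $j$ sells, then $\nu w_0+\eta\langle c_j,z\rangle\le\nu\rho+\eta b_j$. By Step 3,

$$\langle c_j,z\rangle\le b_j+\frac{\nu(\rho-w_0)}\eta\le b_j+\frac15.$$

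So only nearly satisfied inequalities produce revenue. If there were at most $A-gL$ of them, the revenue would be at most

$$KL\rho/2+(A-gL)(\mu+3\eta)\le Y+6\eta L-gL\mu\le Y-gL\mu/2.$$

This again contradicts (7). $\square$

**Proof of Proposition 3.4**

(a) Use Lemma 3.2 with $g=1/8$, $\delta=\epsilon$, $\kappa=0$ and $N=\lfloor1/(2C^4\epsilon^4)\rfloor$. Draw $y$ uniformly from $\{0,1\}^N$. Take the $2N$ inequalities $z_i\le y_i$ and $-z_i\le-y_i$, all of which $y$ satisfies. The features and $\eta$ do not depend on $y$.

If a fixed policy $(w_0,6\eta z)$ earns at least $R^*-\epsilon m$, then $z$ fails to nearly satisfy fewer than $N/4$ inequalities. So the rounding of $z$ agrees with $y$ in more than $3N/4$ coordinates. By Hoeffding's inequality this has probability at most $e^{-N/8}$.

(b) Let $r$ be the largest even integer with $r\le1/(10\epsilon)$, and assume $r\ge128$. Let $n=m=r^3$, and let the features be the standard basis vectors. Draw a uniformly random set $S$ of $r^2$ indices. Put $v^t=1/2-1/r$ for $t\in S$ and $v^t=1/2$ otherwise. The policy with $w=-\mathbf 1_S/r$ and $b=1/2$ is feasible and collects every value in full.

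Fix $(w,b)$ with $w\in\mathbb B$. The set $T=\{t:|w_t|\ge1/(4r)\}$ has at most $16r^2$ elements. Suppose the policy loses at most $\epsilon m\le r^2/10$.

If $b\le1/2-1/(2r)$, it loses at least $1/(4r)$ on each point outside $S\cup T$. The total loss is then at least $(r^3-17r^2)/(4r)>r^2/10$. Hence $b>1/2-1/(2r)$.

Each point of $S\setminus T$ is now priced above $1/2-3/(4r)$ and fails to sell, at a loss of at least $1/4$. So $|S\cap T|\ge r^2/2$. This event has probability at most

$$\binom{r^2}{r^2/2}\Big(\frac{|T|}m\Big)^{r^2/2}\le\Big(\frac{64}r\Big)^{r^2/2}=2^{-\Omega(\epsilon^{-2}\log(1/\epsilon))}.\qquad\square$$

**Proof of Proposition 4.1**

Let $w^*$ be optimal for the first dataset, let $u$ attain its clearance, and put $\sigma=\epsilon(\delta+\kappa)$. The policy $w=(w^*-\epsilon u)/(1+\delta)$ lies in $\mathbb B$. Consider a point with $\epsilon\le\langle w^*,x^t\rangle\le v^t$. Then

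$$\langle w,x^t\rangle\le v^t-\frac{\delta v^t+\epsilon\kappa}{1+\delta}\le v^t-\frac\sigma2,$$

so the perturbed point still sells. Its price is at least

$$(1-\delta)\langle w^*,x^t\rangle-\epsilon-\sigma/2\ge(1-\delta)\langle w^*,x^t\rangle-2\epsilon.$$

Every other point contributes less than $\epsilon$ to $R^*$. Summing over $t$ gives the claim. $\square$

**Proof of Corollary 4.2**

Let $\psi(p;v)=\max\{0,\min\{p,\ v-(p-v)/\epsilon\}\}$. This function takes values in $[0,1]$ and is $(1/\epsilon)$-Lipschitz in $p$. For $|p|\le1$,

$$\mathrm{REV}(p;v)\le\psi(p;v)\le\mathrm{REV}\big(p/(1+\epsilon);v\big)+\epsilon.$$

Let $\Psi_{\mathcal S}(w)$ and $\Psi_{\mathcal D}(w)$ be the sample and population means of $\psi(\langle w,x\rangle;v)$, and let $F_{\mathcal S}(w)$ be the mean revenue on the sample. Linear functions of norm at most one have Rademacher complexity at most $m^{-1/2}$. The contraction inequality and McDiarmid's inequality give, with probability at least $1-\zeta/2$,

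$$\sup_{w\in\mathbb B}|\Psi_{\mathcal S}(w)-\Psi_{\mathcal D}(w)|=O\Big(\frac1{\epsilon\sqrt m}+\sqrt{\frac{\log(2/\zeta)}m}\Big)\le\epsilon.$$

For a population optimum $w^*$, Hoeffding's inequality gives $F_{\mathcal S}(w^*)\ge F_{\mathcal D}(w^*)-\epsilon$ with probability at least $1-\zeta/2$.

The sample has clearance at least $\kappa$. Let $\hat w$ be the output of Theorem 2.3 with $\delta=\epsilon$, and return $w=\hat w/(1+\epsilon)$. Then

$$F_{\mathcal D}(w)\ge\Psi_{\mathcal D}(\hat w)-\epsilon\ge F_{\mathcal S}(\hat w)-2\epsilon\ge F_{\mathcal S}(w^*)-4\epsilon\ge F_{\mathcal D}(w^*)-5\epsilon.\qquad\square$$

**Proof of Proposition 4.3**

Assume $\epsilon\le1$, and try each offset $b\in\epsilon\mathbb Z\cap[-3,3]$. Rounding $b^*$ down to this grid costs at most $\epsilon m$. For that $b$, put $q_t=\langle w^*,x^t\rangle+b$.

Let $J=\lceil\log_2(2/\epsilon)\rceil$. Let $S$ be a random variable on $\{1,2,4,\dots,2^J\}$ with $\Pr(S\ge2^j)=4^{-j}$. Then $\mathbb ES\le3/2$, and $\Pr(S\ge s)\ge1/(4s^2)$ for $1\le s\le2/\epsilon$.

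Given $w\in\mathbb B$, put $p_t=\langle w,x^t\rangle+b$. The function $\phi_t(y)=r_t(p_t-y)+y$ is nondecreasing, so

$$c_t:=\mathbb E\,\phi_t(\epsilon S)-\phi_t(\epsilon)\ge0.$$

For $\epsilon<y\le2$, monotonicity gives $c_t\ge\Pr(\epsilon S\ge y)\,(\phi_t(y)-\phi_t(\epsilon))$. For $y\le\epsilon$ it gives $\phi_t(y)\le\phi_t(\epsilon)$. With $y_t=p_t-q_t\in[-2,2]$, we conclude that

$$r_t(q_t)=\phi_t(y_t)-y_t\le\phi_t(\epsilon)+\frac{4c_ty_t^2}{\epsilon^2}+|y_t|.$$

Let $\pi_t=c_t/\sum_ic_i$, or $\pi_t=0$ if all $c_i$ vanish. Define $M(w)$ by (6) with these weights, and run Lemma 2.2 with accuracy $\epsilon/2$. At a point $w$ satisfying (3), summing the last display gives

$$\sum_tr_t(q_t)\le\sum_t\big(\phi_t(\epsilon)+c_t\big)+\frac{\epsilon m}2\le\mathbb E\sum_tr_t(p_t-\epsilon S)+2\epsilon m.$$

So one of the policies $(w,\,b-2^j\epsilon)$, for $0\le j\le J$, has the claimed reward. The algorithm evaluates all of them and returns the best. $\square$
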